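\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large\bf Staffing Service Systems Under Correlated\\[4pt] Arrival-rate Uncertainty via Log-concavity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\section*{\large Abstract}
\end{center}
We study the staffing of parallel server pools under a joint quality-of-service (QoS) constraint when the arrival rates are uncertain and correlated. We first prove that, for every patience distribution, the probability of immediate service in the $M/M/n+G$ queue is jointly log-concave in the number of servers $n\ge1$ and the \emph{logarithm} of the arrival rate. We then consider forecasts in which the log-rates are convex functions of a log-concave random vector. These include all multivariate lognormal forecasts and models built from independent gamma factors. For such forecasts the joint service level is log-concave in the staffing vector. The staffing problem with real-valued levels and convex costs is therefore a convex program, with no asymptotic approximation. For linear costs, a sampling algorithm finds, with high probability, a feasible integer plan whose excess cost is at most that of $1+\zeta$ servers per station. Its effort is polynomial in the number of stations, a bound on the staffing levels, the inverse risk level and $1/\zeta$. For forecasts given by a finite list of scenarios, the same guarantee is NP-hard to achieve.

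\section{Introduction}

This paper concerns a manager who staffs $L$ parallel stations before their arrival rates $\Lambda_1,\ldots,\Lambda_L$ are known. She knows the joint distribution of the rates. She wants the cheapest plan under which, with probability at least $1-\epsilon$, every station can serve an arriving customer at once. Zan, Hasenbein and Morton \cite{zhm} introduced this model to capture the effect of correlation on staffing. They work with Erlang-C stations and finitely many scenarios, and let the rates grow large. With one station, the problem reduces to square-root staffing around a \emph{key scenario}. With several stations, they prove asymptotic optimality for a penalized formulation, and observe that the key scenario is no longer easy to find. This leaves open when the jointly constrained problem can be solved efficiently.

We show that it can be for a broad class of continuous forecasts, at any scale and with arbitrary abandonment behavior. Our first contribution is a property of the queueing formulas themselves. In the $M/M/n+G$ queue, the probability of immediate service is jointly log-concave in $(n,\log\lambda)$ for $n\ge1$ (Theorem \ref{main}). This covers the Erlang-A, B and C models together. In the stable Erlang-C model, every tail probability of the waiting time is even jointly convex in these variables (Theorem \ref{tail}). No positive power of $\lambda$ can replace the logarithm in Theorem \ref{main}.

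Our second contribution is the resulting solution of the staffing problem. Suppose that each $\log\Lambda_i$ is a convex function of a common log-concave vector, as in a lognormal forecast with any covariance matrix. Then the joint service level is log-concave in the staffing vector (Theorem \ref{joint}). This remains true if servers can be reassigned after a forecast update (Theorem \ref{recourse}). For dedicated servers and linear costs, a sampling algorithm comes within $1+\zeta$ servers per station of the optimal cost. Its effort is polynomial in $L$, the size of the stations, $1/\epsilon$ and $1/\zeta$ (Theorem \ref{algorithm}). Some condition on the forecast is needed. The feasible region in the two-station example of \cite{zhm} is not convex, and the finite-scenario problem is NP-hard even with a large additive tolerance.

Much of the staffing literature is asymptotic. For known rates it builds on Halfin and Whitt \cite{hw}; see Borst et al.\ \cite{bmr} and Janssen et al.\ \cite{jvlz}. For uncertain rates, Harrison and Zeevi \cite{hz} use a fluid model, and Gurvich et al.\ \cite{glt} treat chance constraints in multi-class systems through a static planning approximation. Work on the exact problem must cope with service levels that are S-shaped rather than concave. Atlason et al.\ \cite{aeh} base a cutting-plane method on an assumption of pseudoconcavity. Dam et al.\ \cite{dtm} handle joint chance constraints by first searching heuristically for a region of concavity. Excoffier et al.\ \cite{egjl} approximate a jointly constrained scheduling problem by linearization. Some of these papers allow routing or transient effects that we do not model. For parallel stations in steady state, our results prove the kind of generalized concavity on which such methods rely.

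Convexity of the Erlang formulas also has a long history. Jagers and Van Doorn \cite{jvd86,jvd91} prove convexity of the loss and delay functions in the number of servers. Lee and Cohen \cite{lc} prove convexity of the delay function in the load. Harel proves joint concavity of the loss system's throughput in the arrival and service rates \cite{h90}, and convexity of the delay function in the number of servers at fixed utilization \cite{h11}. Averaging over a random rate calls for a property that holds in every direction of the plane of servers and load, and we know of no earlier result of this kind. Once it is available, the averaging is done by Pr\'ekopa's theorem \cite{prekopa}, the standard tool of chance-constrained programming. The use of logarithmic coordinates is familiar from geometric programming.

Section \ref{sec:model} describes the model and proves the main log-concavity theorem. Section \ref{sec:det} treats known arrival rates, and Section \ref{sec:sto} treats random ones.

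Throughout, a nonnegative function $f$ is \emph{log-concave} if $f(\theta x+(1-\theta)x')\ge f(x)^\theta f(x')^{1-\theta}$ for $0<\theta<1$. The vector of ones is $\one$.

\section{Model Formulations and Mathematical Background}
\label{sec:model}

We begin with the formulas for one station and establish their log-concavity. We then state the staffing model.

\subsection{The $M/M/n+G$ Queue}

Customers arrive in a Poisson stream of rate $\lambda>0$. They are served in order of arrival by $n$ exponential servers of unit rate. A waiting customer leaves when an independent patience time expires. The patience time takes values in $[0,\infty]$ and has survival function $\bar G$. Put $\bar G(\infty)=\lim_{s\to\infty}\bar G(s)$ and $H(s)=\int_0^s\bar G(u)\,du$, and define
\[
M(n,\lambda)=\int_0^\infty e^{nu-\lambda(e^u-1)}\,du,\qquad
J(n,\lambda)=\int_0^\infty e^{\lambda H(s)-ns}\,ds .
\]

\begin{theorem}
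\emph{(Baccelli and H\'ebuterne \cite{bh}; see also Zeltyn and Mandelbaum \cite{zm})}
If $n$ is a positive integer and $n>\lambda\bar G(\infty)$, then the stationary probability that an arrival finds an idle server is
\begin{equation}
\label{F}
F(n,\lambda)=\frac{M(n,\lambda)}{M(n,\lambda)+J(n,\lambda)} .
\end{equation}
\end{theorem}

We use \eqref{F} for all real $n\ge1$ in the \emph{stable region} $n>\lambda\bar G(\infty)$, and set $F=0$ outside this region. In the stable region both integrands decay at least exponentially, so we may differentiate under the integral signs.

If $\bar G\equiv0$, then $1-F$ is the Erlang-B formula. Exponential patience gives the Erlang-A model. If $\bar G\equiv1$, then $1-F$ is the usual continuous extension of the Erlang-C formula,
\[
\alpha(n,\lambda)=\frac1{1+(n-\lambda)M(n,\lambda)},\qquad n>\lambda .
\]

The function $M$ does not depend on the patience distribution, and our analysis rests on its derivatives. Let $U$ have density proportional to $e^{nu-\lambda(e^u-1)}$ on $[0,\infty)$, and let $X=\lambda(e^U-1)$. Write
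\begin{equation}
\label{notation}
\begin{gathered}
r=1/M,\qquad \delta=n-\lambda,\qquad m=\E U,\qquad \kappa=\E X,\\
\eta=\frac{\kappa}{m}-\lambda,\qquad b=\frac{1-rm}{\kappa m}.
\end{gathered}
\end{equation}
For $a\in\R$, consider the path $\theta\mapsto(n+a\theta,\lambda e^\theta)$. It is a straight line in the coordinates $(n,\log\lambda)$. For functions of $(n,\lambda)$, primes denote derivatives along this path at $\theta=0$. Differentiating $M$ gives
\begin{equation}
\label{rder}
(\log r)'=v,\qquad(\log r)''=-S,
\end{equation}
where
\[
v=\kappa-am,\qquad S=\Var(X-aU)-\kappa .
\]

The main theorem needs three lemmas, which are proved in the Appendix. Each holds for all $n\ge1$ and $\lambda>0$. The second is the essential one.

\begin{lemma}
\label{moments}
We have $\kappa=r+\delta\ge1$, $rm\le1$, $r\kappa\le\lambda$, and $\lambda<\kappa/m\le n+1/m$.
\end{lemma}

\begin{lemma}
\label{variance}
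For every $a\in\R$ we have $S\le bv^2-\eta$. Moreover,
\[
0<\frac{\eta}{\kappa^2}\le b\le\frac{\eta}{\kappa}\le1 .
\]
In particular, $S\le\max\{0,v^2-\kappa\}$.
\end{lemma}

\begin{lemma}
\label{regularity}
The function $F$ is continuous, nondecreasing in $n$ and nonincreasing in $\lambda$. In the stable region, $\partial F/\partial n\le1$. If $n>\lambda$, then $1-F\le\alpha\le\lambda/(n-\lambda)^2$.
\end{lemma}

We can now prove the result on which the rest of the paper depends.

\begin{theorem}
\label{main}
For every patience distribution, the function $(n,y)\mapsto F(n,e^y)$ is log-concave on $[1,\infty)\times\R$.
\end{theorem}

\begin{proof}
The set $\{(n,y):n\ge1,\ n>\bar G(\infty)e^y\}$, on which $F$ is positive, is convex. So it suffices to show that the logarithm of $Z=1/F=1+rJ$ has a positive semidefinite Hessian there. By continuity of a quadratic form, we need only consider the directions $(a,1)$. The inequality $ZZ''\ge(Z')^2$ follows if
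\[
D(x):=Z''-2xZ'+x^2Z\ge0\qquad\text{for all }x\in\R .
\]

Fix $a$ and $x$, and define three functions of $s\ge0$:
\[
\psi=\lambda H(s)-ns,\qquad g=\lambda H(s)-as-x,\qquad z=\lambda\bar G(s)\in[0,\lambda].
\]
By \eqref{rder}, the first two derivatives of $\log(re^\psi)$ along the path are $v+g+x$ and $\lambda H-S$. Since $Z=1+\int_0^\infty re^\psi ds$, we obtain
\begin{equation}
\label{D}
D(x)=x^2+r\int_0^\infty\left[(g+v)^2+\lambda H-S\right]e^\psi\,ds .
\end{equation}
If $S\le0$, every term is nonnegative and we are done. Otherwise Lemma \ref{variance} gives $v^2-S\ge\kappa$. Dropping the term $\lambda H$, we get
\begin{equation}
\label{D2}
D(x)\ge x^2+r\int_0^\infty\left[g^2+2vg+\kappa\right]e^\psi\,ds .
\end{equation}

Next we write $x^2$ as an integral against $e^\psi$. The function $g^2e^\psi$ is locally absolutely continuous, equals $x^2$ at $s=0$, and vanishes at infinity. Also $dg/ds=z-a$ and $d\psi/ds=z-n$ almost everywhere. Hence
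\begin{equation}
\label{xsq}
x^2=\int_0^\infty\left[(n-z)g^2+2(a-z)g\right]e^\psi\,ds .
\end{equation}
Since $rm\le1$, we may replace $x^2$ in \eqref{D2} by $rm\,x^2$. Substituting \eqref{xsq} and using $a+v/m=\kappa/m$ yields
\begin{align*}
D(x)&\ge rm\int_0^\infty\left[\Big(n+\frac1m-z\Big)g^2+2\Big(\frac\kappa m-z\Big)g+\frac\kappa m\right]e^\psi\,ds\\
&=rm\int_0^\infty\left[\Big(n+\frac1m-\frac\kappa m\Big)g^2+\Big(\frac\kappa m-z\Big)(g+1)^2+z\right]e^\psi\,ds .
\end{align*}
By Lemma \ref{moments}, $0\le z\le\lambda<\kappa/m\le n+1/m$. So all three terms in the last bracket are nonnegative.
\end{proof}

\subsection{Model Formulation}

There are $L$ stations. Given the arrival-rate vector $\Lambda\in(0,\infty)^L$, they operate independently and in steady state. We call the distribution of $\Lambda$ the \emph{forecast}. Station $i$ has a \emph{service measure} $Q_i(n_i,\lambda_i)\in[0,1]$. The joint service level of a plan $n\in[1,\infty)^L$ is
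\[
P(n)=\E\prod_{i=1}^LQ_i(n_i,\Lambda_i).
\]
Our basic choice is $Q_i=F_i$, the function \eqref{F} for the patience distribution at station $i$. In that case $P(n)$ is the probability that every station has an idle server.

Given a cost function $c$ and a risk level $\epsilon\in(0,1)$, the staffing model is
\begin{equation}
\label{model}
\min_{n\in[1,\infty)^L}\ c(n)\qquad\text{s.t.}\quad P(n)\ge1-\epsilon .
\end{equation}
The \emph{integer model} also requires $n$ to be integral. With Erlang-C stations, \eqref{model} is the jointly constrained model of \cite{zhm}, expressed in staffing levels instead of safety factors. An index $i$ may also stand for a customer class in one period of a day, provided that periods are treated as conditionally independent stationary queues.

\section{Deterministic Arrival-rate Problems}
\label{sec:det}

In this section the rates are known. We add a second service measure to which our method applies, and show that the logarithmic scale is needed.

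\subsection{Single-station System}

Service contracts often limit the fraction of customers who wait longer than a threshold $t$. In the Erlang-C model this fraction is
\[
A_t(n,\lambda)=\alpha(n,\lambda)e^{-(n-\lambda)t},\qquad n>\lambda .
\]
We set $A_t=1$ for $n\le\lambda$.

\begin{theorem}
\label{tail}
For every $t\ge0$, the function $(n,y)\mapsto A_t(n,e^y)$ is convex on $\{n\ge1,\ n>e^y\}$. In particular, so are the Erlang-C formula $A_0$ and the mean wait $\int_0^\infty A_t\,dt$.
\end{theorem}

\begin{proof}
We again differentiate in a direction $(a,1)$. Here $\delta>0$ and $A_t=(r/\kappa)e^{-\delta t}$. Let $d=\delta'=a-\lambda=\eta-v/m$. Since $\delta''=-\lambda$ and $\kappa=r+\delta$, \eqref{rder} gives
\[
\kappa'=rv+d,\qquad\kappa''=r(v^2-S)-\lambda .
\]
With $T=1+\kappa t\ge1$, it follows that
\[
\kappa(\log A_t)'=\delta v-Td,\qquad
\kappa^2(\log A_t)''=\kappa(\lambda T-\delta S-rv^2)+(rv+d)^2 .
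\]
Put
\[
\Gamma=\lambda T+\delta\eta,\qquad\ell=\delta b+r,\qquad\omega=\delta+T/m,\qquad Y=\delta v-Td=\omega v-T\eta .
\]
The bound $S\le bv^2-\eta$ yields
\[
\kappa^2A_t''/A_t\ge Y^2+\kappa\Gamma-\kappa\ell v^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\omega^2v^2=(Y+T\eta)^2\le(Y^2+\kappa\Gamma)\Big(1+\frac{T^2\eta^2}{\kappa\Gamma}\Big).
\]
So it is enough to prove that
\begin{equation}
\label{tailgoal}
\kappa\ell+\ell T^2\eta^2/\Gamma\le\omega^2 .
\end{equation}
Lemmas \ref{moments} and \ref{variance} give $\ell\le\kappa$, $\eta\le b\kappa^2$ and $r\eta\le r\kappa\le\lambda$. We use $\Gamma\ge\delta\eta$ for the first summand of $\ell$ and $\Gamma\ge\lambda T$ for the second. This gives
\[
\frac{\ell T^2\eta^2}{\Gamma}\le bT^2\eta+\frac{rT\eta^2}{\lambda}\le T^2b^2\kappa^2+Tb\kappa^2 .
\]
Thus the left side of \eqref{tailgoal} is at most $\kappa^2(1+Tb)^2$. Finally, $1/m=r+b\kappa$, so $\omega=\delta+Tr+Tb\kappa\ge\kappa(1+Tb)$.
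\end{proof}

Square-root staffing might suggest using $\sqrt\lambda$ in place of $\log\lambda$. This does not work.

\begin{proposition}
For every patience distribution and every $p>0$, the function $(n,w)\mapsto F(n,w^{1/p})$ is not quasi-concave on $[1,\infty)\times(0,\infty)$.
\end{proposition}

\begin{proof}
Fix an integer $n$ and let $\lambda\to0$. Then $M\sim(n-1)!\,\lambda^{-n}$ and $J\to1/n$, so $1-F\sim\lambda^n/n!$. At the points $(n,\lambda)=(1,\theta^3)$ and $(3,\theta)$ we therefore have $1-F=O(\theta^3)$ as $\theta\to0$. Their midpoint in the coordinates $(n,\lambda^p)$ has $n=2$ and $\lambda\ge2^{-1/p}\theta$. There $1-F$ is at least a positive constant times $\theta^2$.
\end{proof}

\subsection{Multi-station System}

Call a service measure \emph{regular} if it is upper semicontinuous, nonincreasing in $\lambda$, and log-concave in $(n,\log\lambda)$ on $[1,\infty)\times\R$.

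\begin{corollary}
\label{measures}
The following service measures are regular:
\begin{enumerate}
\item[(a)] $F$, for any patience distribution;
\item[(b)] $1-A_t$, for any $t\ge0$;
\item[(c)] the indicator of $\{Q\ge q\}$, for any regular $Q$ and any target $q\in(0,1)$.
\end{enumerate}
If $Q_1,\ldots,Q_L$ are regular, then $\prod_iQ_i(n_i,e^{y_i})$ is log-concave in $(n,y)$ and nonincreasing in each $y_i$.
\end{corollary}

\begin{proof}
Part (a) is Theorem \ref{main} together with Lemma \ref{regularity}. The measure in (b) is continuous and nonincreasing in $\lambda$, by Lemma \ref{regularity} with $\bar G\equiv1$. By Theorem \ref{tail} it is positive and concave on a convex set, and it is zero elsewhere. For (c), the set $\{Q\ge q\}$ is closed and convex in $(n,\log\lambda)$, and a point remains in it when $\lambda$ decreases. The last claim holds because products preserve log-concavity and monotonicity of nonnegative functions.
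\end{proof}

With measures of type (c), $P(n)$ is the probability that all stations meet their individual targets. So \eqref{model} includes joint chance constraints of the kind used in \cite{egjl,glt}, as well as the averaged constraint of \cite{zhm}.

\section{Stochastic Arrival-rate Problems}
\label{sec:sto}

We now let the rates be random. Call the forecast \emph{regular} if
\begin{equation}
\label{forecast}
\Lambda_i=e^{\varphi_i(\xi)},\qquad i=1,\ldots,L,
\end{equation}
where $\xi$ has a log-concave density $\pi$ on some $\R^k$ and each $\varphi_i:\R^k\to\R$ is convex.

Taking $\xi$ standard normal and the $\varphi_i$ affine gives every multivariate lognormal forecast. The correlations may have either sign, and the covariance matrix may be singular.

For a second family, let $B_1,\ldots,B_k$ be independent positive factors, each of them gamma, Weibull, lognormal or uniform. Then $\xi=(\log B_j)_j$ has a log-concave density. The logarithm of a sum of exponentials of affine functions is convex. So the forecast is regular whenever each $\Lambda_i$ is a positive linear combination of products of powers of the $B_j$. This includes the common gamma busyness factor of Avramidis et al.\ \cite{adl}, products of daily and class-specific factors, and sums of demands from shared sources.

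We make no claim for truncated normal forecasts, or for forecasts that are normal on the square-root scale.

\subsection{Multi-station Systems}

We use the following classical result.

\begin{theorem}
\label{prekopa}
\emph{(Pr\'ekopa \cite{prekopa})}
If $\Psi:\R^j\times\R^k\to[0,\infty)$ is log-concave and $\Psi(x,\cdot)$ is integrable for each $x$, then $x\mapsto\int\Psi(x,\xi)\,d\xi$ is log-concave.
\end{theorem}

\begin{theorem}
\label{joint}
Suppose that the forecast and the service measures are regular. Then $P$ is log-concave on $[1,\infty)^L$. If $c$ is convex, then \eqref{model} is a convex program for every $\epsilon\in(0,1)$, and its optimal value is a convex function of $\log(1-\epsilon)$.
\end{theorem}

\begin{proof}
By Corollary \ref{measures}, the function $\sum_i\log Q_i(n_i,e^{y_i})$ is concave in $(n,y)$ and nonincreasing in each $y_i$. Substituting the convex functions $y_i=\varphi_i(\xi)$ preserves concavity. Hence
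\[
(n,\xi)\mapsto\pi(\xi)\prod_iQ_i(n_i,e^{\varphi_i(\xi)}),
\]
extended by zero to $n\notin[1,\infty)^L$, is log-concave. Theorem \ref{prekopa} shows that $P$ is log-concave. The constraint in \eqref{model} reads $\log P(n)\ge\log(1-\epsilon)$. It defines a convex set of pairs $(n,\log(1-\epsilon))$, and the remaining claims follow.
\end{proof}

For the rest of this subsection we take $Q_i=F_i$ and a linear cost $c\cdot n$ with $c_i>0$. We normalize $\sum_ic_i=1$, so that one unit of cost buys one server at every station. Let $\dot F_i$ equal $\partial F_i/\partial n$ in the stable region and zero outside it. The next lemma is proved in the Appendix.

\begin{lemma}
\label{gradient}
Let the forecast be regular. At every $x\in(1,\infty)^L$ with $P(x)>0$, the function $P$ is differentiable and
\begin{equation}
\label{grad}
\frac{\partial P}{\partial n_i}(x)=\E\Big[\dot F_i(x_i,\Lambda_i)\prod_{j\ne i}F_j(x_j,\Lambda_j)\Big].
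\end{equation}
The random variable in brackets lies in $[0,1]$.
\end{lemma}

At such a point, Theorem \ref{joint} gives
\begin{equation}
\label{tangent}
\nabla P(x)\cdot(n-x)\ge P(x)\log\frac{P(n)}{P(x)}\qquad\text{for all }n\in[1,\infty)^L .
\end{equation}
Suppose that $P(x)=1-\epsilon$ and that $\nabla P(x)$ is a positive multiple of $c$. Then \eqref{tangent} shows that $x$ is globally optimal. The risk is therefore divided correctly among the stations once their marginal gains in service, per unit of cost, are equal.

This suggests an algorithm. We raise all staffing levels together until the plan is feasible. We then move staff toward the stations whose share of the gradient exceeds their share of the cost, and repeat. The analysis adapts that of the projected subgradient method.

\begin{theorem}
\label{algorithm}
Let the forecast be regular, let $Q_i=F_i$, let the cost be linear with $c_i>0$ and $\sum_ic_i=1$, and let $\epsilon\le1/2$. Suppose we are given $R\ge1$ such that $P(R\one)\ge1-\epsilon/2$ and \eqref{model} has an optimal solution $x^*\in[1,R]^L$. Suppose also that we can sample $\Lambda$ and evaluate $F_i$ and $\dot F_i$.

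Then for any $\zeta,\gamma\in(0,1)$ there is an algorithm that, with probability at least $1-\gamma$, returns a plan $x$ with
\[
P(x)\ge1-\epsilon\qquad\text{and}\qquad c\cdot x\le c\cdot x^*+\zeta .
\]
Rounding this plan up gives a feasible integer plan whose cost exceeds the integer optimum by at most $1+\zeta$. The number of samples, evaluations and arithmetic operations is polynomial in $L$, $R$, $1/\epsilon$, $1/\zeta$ and $\log(1/\gamma)$. The polynomial does not depend on the forecast or on the patience distributions.
\end{theorem}

A suitable $R$ always exists. By Lemma \ref{regularity}, $P(R_0\one)\ge1-\epsilon/2$ for some $R_0\ge1$, and then $R=R_0/\min_ic_i$ will do.

\begin{proof}
Put $p=1-\epsilon$, $\tau=\epsilon\zeta/(64R^2)$ and $K=\lceil8LR^2/\zeta^2\rceil$. Start from $z=\one$ and perform the following steps $K$ times.
\begin{enumerate}
\item For $s=0,\tau/(2L),2\tau/(2L),\ldots$, with $s\le R$, estimate $P(z+s\one)$ to within $\tau/4$. Stop at the first $s$ whose estimate is at least $p+\tau/4$, and record $x=z+s\one$.
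\item If $s=0$, put $\hat g=0$. Otherwise estimate $\nabla P(x)$ to within $\tau$ in the $\ell_1$ norm by a sample average of \eqref{grad}. Let $\hat g$ be this nonnegative estimate divided by its $\ell_1$ norm.
\item Replace $z$ by the Euclidean projection of $z-\frac\zeta4(c-\hat g)$ onto $[1,R]^L$.
\end{enumerate}
Return the cheapest recorded plan.

We estimate polynomially many means of $[0,1]$-valued variables, each with fresh samples. By Hoeffding's inequality and a union bound, polynomially many samples make all the estimates accurate with probability at least $1-\gamma$. We work on this event.

Step 1 does stop, because $P(z+s\one)\ge p+\epsilon/2$ once $s\ge R-1$. Every recorded plan has $P(x)\ge p$. We claim that in each iteration
\begin{equation}
\label{claim}
c\cdot(x-x^*)\le(c-\hat g)\cdot(z-x^*)+\zeta/2 .
\end{equation}
This is clear if $s=0$, so let $s>0$. The preceding grid point has service level below $p+\tau/2$. By Lemma \ref{regularity}, $P$ is $1$-Lipschitz in the $\ell_1$ norm, so $P(x)\le p+\tau$. Applying \eqref{tangent} with $n=x+R\one$ and with $n=x^*$, and using $1/2\le p\le P(x)\le1$, we get
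\[
R\,\|\nabla P(x)\|_1\ge\frac12\Big(\frac\epsilon2-\tau\Big)\ge\frac\epsilon8,
\qquad
\nabla P(x)\cdot(x-x^*)\le\log\Big(1+\frac\tau p\Big)\le2\tau .
\]
In particular $\|\nabla P(x)\|_1>\tau$, so $\hat g$ is well defined. The vector $g=\nabla P(x)/\|\nabla P(x)\|_1$ satisfies
\[
g\cdot(x-x^*)\le\frac{16R\tau}\epsilon,\qquad
\|g-\hat g\|_1\le\frac{2\tau}{\|\nabla P(x)\|_1}\le\frac{16R\tau}\epsilon .
\]
Since $(c-g)\cdot\one=0$, we have
\[
c\cdot(x-x^*)=(c-g)\cdot(z-x^*)+g\cdot(x-x^*)
\le(c-\hat g)\cdot(z-x^*)+\frac{32R^2\tau}{\epsilon},
\]
which is \eqref{claim}.

Let $z^+$ be the next iterate. Projection does not increase the distance to $x^*$, and $\|c-\hat g\|_2^2\le2$. Therefore
\[
(c-\hat g)\cdot(z-x^*)\le\frac2\zeta\left(\|z-x^*\|_2^2-\|z^+-x^*\|_2^2\right)+\frac\zeta4 .
\]
The average of the right side over the $K$ iterations is at most $2LR^2/(\zeta K)+\zeta/4\le\zeta/2$. By \eqref{claim}, the cheapest recorded plan costs at most $c\cdot x^*+\zeta$. Rounding up preserves feasibility and adds at most one unit of cost. Finally, $c\cdot x^*$ is a lower bound on the integer optimum.
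\end{proof}

\subsection{Flexible Servers and Forecast Updates}

Theorem \ref{main} transforms the arrival rate but leaves the number of servers on its natural scale. It can therefore be combined with any linear description of how servers are deployed.

Split the vector in \eqref{forecast} as $\xi=(\xi_1,\xi_2)$. The manager first chooses $x$, for example the number of agents with each skill set on each shift. She then observes $\xi_1$ and chooses $w$, for example overtime and an assignment of agents to stations. The pair $(x,w)$ must lie in a compact convex set $\mathcal X$. It yields the staffing vector $n(x,w)\in[1,\infty)^L$, where $n$ is affine. For $x$ in the projection of $\mathcal X$, the best attainable service level is
\[
P^*(x)=\sup_{w(\cdot)}\ \E\prod_{i=1}^LQ_i\big(n_i(x,w(\xi_1)),\Lambda_i\big).
\]
The supremum is over Borel rules with $(x,w(\xi_1))\in\mathcal X$. Assignments are real-valued and stay fixed while the queues operate, so this is not a model of call-by-call routing.

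\begin{theorem}
\label{recourse}
If the forecast and the service measures are regular, then $P^*$ is log-concave. Hence minimizing a convex cost of $x$ subject to $P^*(x)\ge1-\epsilon$ is a convex program.
\end{theorem}

\begin{proof}
Take the upper semicontinuous version of $\pi$. Like every log-concave density, it is bounded by $C_1e^{-C_2|\xi|}$ for some $C_1,C_2>0$. Define
\[
\Psi(x,w,\xi_1)=\int\pi(\xi)\prod_iQ_i\big(n_i(x,w),e^{\varphi_i(\xi)}\big)\,d\xi_2
\]
for $(x,w)\in\mathcal X$, and $\Psi=0$ otherwise. As in the proof of Theorem \ref{joint}, $\Psi$ is log-concave. By Fatou's lemma it is upper semicontinuous. The maximum of an upper semicontinuous function over a compact set is attained by a Borel function of the remaining variable \cite[Proposition 7.33]{bs}. Thus
\[
P^*(x)=\int\max_w\Psi(x,w,\xi_1)\,d\xi_1 .
\]
Partial maximization preserves log-concavity, and a second application of Theorem \ref{prekopa} completes the proof.
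\end{proof}

\subsection{Finite-scenario Forecasts}

We close by returning to the setting of \cite{zhm}. The stations follow the Erlang-C model, $Q_i=F_i$, and the forecast is an explicit finite list of scenarios. Convexity can now fail.

\begin{example}
Take Example 1 of \cite{zhm}, in which $L=2$, $\epsilon=0.05$, and the scenario probabilities are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\Lambda_2=300$ & $\Lambda_2=200$ & $\Lambda_2=100$\\ \hline
$\Lambda_1=450$ & 0.03 & 0.21 & 0.10\\ \hline
$\Lambda_1=350$ & 0.01 & 0.17 & 0.48\\ \hline
\end{tabular}
\end{center}
Consider the plans $(500,240)$ and $(478,350)$. The upper bound of \cite{jvlz}, restated in \cite[Theorem 2]{zhm}, gives
\[
\begin{aligned}
\alpha(500,450)&<0.013,&\qquad\alpha(240,200)&<0.004,\\
\alpha(478,450)&<0.13,&\qquad\alpha(350,300)&<0.003 .
\end{aligned}
\]
All other delay probabilities of stable stations under these plans are below $10^{-6}$. By a union bound, both plans have $1-P<0.047$, so both are feasible.

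Their midpoint is $(489,295)$. The Erlang-C formula exceeds its Halfin--Whitt approximation \cite{dauria}, which gives $\alpha(489,450)>0.039$. At the midpoint, therefore, $1-P>0.04+0.31\cdot0.039>0.052$. The feasible region is not convex.
\end{example}

The next result shows that no algorithm can avoid this difficulty in general, unless $\mathrm P=\mathrm{NP}$. Its proof adapts the clique reduction that Luedtke et al.\ \cite{lan} give for linear chance constraints.

\begin{proposition}
\label{hard}
Fix a rational $\epsilon\in(0,1)$ and an integer $d\ge1$. Consider Erlang-C stations and finite-scenario forecasts with rational probabilities and integer rates at most $L^{d+6}$. It is NP-hard to find a feasible integer plan whose total number of servers is within $L^d$ of the minimum.
\end{proposition}

\begin{proof}
Take a graph with $L$ vertices and $E$ edges, and an integer $2\le k<L$ with $K=\binom k2\le E$. We may assume that $L$ is large. Create one station for each vertex. Each rate is either $1$ (low) or $N=L^{d+6}$ (high). With $q=\min\{\epsilon,1-\epsilon\}/L^2$, the scenarios are as follows:
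\begin{itemize}
\item for each edge, exactly its two endpoints are high, with probability $q$;
\item all rates are high, with probability $\epsilon-(E-K+\frac12)q$;
\item all rates are low, with probability $1-\epsilon-(K-\frac12)q$.
\end{itemize}

Suppose that a feasible plan has fewer than $(k+1)N$ servers. At most $k$ stations have more than $N$ servers. If these stations span $j$ edges, then $P\le1-\epsilon+(j-K+\frac12)q$. Feasibility forces $j\ge K$, so they form a $k$-clique.

Conversely, suppose that there is a $k$-clique, and let $\beta=\lceil(2LN/q)^{1/2}\rceil$. Give $N+\beta$ servers to each station of the clique and $1+\beta$ to each of the others. The all-low scenario and the $K$ edges of the clique have total probability $1-\epsilon+q/2$. In these scenarios, Lemma \ref{regularity} bounds each delay probability by $N/\beta^2\le q/(2L)$. The plan is therefore feasible. It uses at most $kN+L(\beta+1)$ servers, and $L(\beta+1)+L^d<N$ for large $L$.

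So a feasible plan within $L^d$ of the minimum has fewer than $(k+1)N$ servers exactly when the graph has a $k$-clique.
\end{proof}

In these instances the parameter $R$ of Theorem \ref{algorithm} can be taken polynomial in $L$, so the difficulty comes from the forecast and not from the size of the stations. When the forecast is regular, the search for a key scenario can be avoided altogether.

\section*{Appendices}

We use two standard facts from reliability theory. If $V$ has a positive, continuous, log-concave density $f$ on $[0,\infty)$ and has mean $\mu$, then
\begin{equation}
\label{ifr}
f(0)\mu\le1\qquad\text{and}\qquad\E e^{-V}\le\frac1{1+\mu}.
\end{equation}
To see this, note that the survival function is log-concave, by Theorem \ref{prekopa}. Hence $\mathbb P\{V>u\}\le e^{-f(0)u}$, and integration gives the first inequality. Next, the function $\mathbb P\{V>u\}-e^{-u/\mu}$ integrates to zero and changes sign at most once, from positive to negative. Its integral against the decreasing function $e^{-u}$ is therefore nonnegative. This says that $1-\E e^{-V}\ge\mu/(1+\mu)$, which is the second inequality.

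\begin{proof}[Proof of Lemma \ref{moments}]
The density of $U$ equals $r$ at zero, and its logarithmic derivative is $n-\lambda e^u$. Integration by parts gives
\[
\E\big[(X-\delta)h(U)\big]=\E\Big[\frac{dh}{du}(U)\Big]+rh(0)
\]
whenever $h$ is smooth and both $h$ and its derivative grow at most exponentially. Taking $h=1$ gives $\kappa=r+\delta$. Taking $h(u)=u$, $h(u)=\lambda(e^u-1)$ and $h(u)=e^{-u}$ in turn, we then obtain
\begin{align}
\Cov(X,U)&=1-rm,\qquad\E[\lambda Ue^U]=1+nm,\label{id1}\\
\Var X&=\lambda+\kappa-r\kappa,\label{id2}\\
n-\kappa=\lambda-r&=(n-1)\E e^{-U}.\label{id3}
\end{align}
Since $n\ge1$, \eqref{id3} shows that $\kappa\ge1$.

The density of $U$ is log-concave. So is the density of $X$, which is $(r/\lambda)(1+x/\lambda)^{n-1}e^{-x}$. The first inequality in \eqref{ifr} gives $rm\le1$ and $r\kappa\le\lambda$.

Finally, $u<e^u-1\le ue^u$ for $u>0$. Together with \eqref{id1}, this gives $\lambda m<\kappa\le1+nm$.
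\end{proof}

\begin{proof}[Proof of Lemma \ref{variance}]
Let $a_0=\kappa/m=\lambda+\eta$ and $C=1-rm=b\kappa m$. By Lemma \ref{moments}, $\eta>0$. Also
\begin{equation}
\label{a0C}
b\kappa^2=a_0C=\lambda+\eta-r\kappa .
\end{equation}

The function $f(u)=\lambda(e^u-1)-a_0u$ is convex, vanishes at zero, has slope $-\eta$ there, and tends to infinity. So it is negative on an interval $(0,u_0)$ and positive on $(u_0,\infty)$. Moreover $\E f(U)=0$. For any nondecreasing $h$ with $\E h(U)^2<\infty$, it follows that
\[
\Cov(X-a_0U,h(U))=\E\big[f(U)(h(U)-h(u_0))\big]\ge0 .
\]
Choosing $h(U)=U$ and $h(U)=X$, and using \eqref{id1}, we get
\begin{equation}
\label{cross}
\Var U\le C/a_0\qquad\text{and}\qquad\Var X\ge a_0C .
\end{equation}
The first of these, with \eqref{id1} and \eqref{id2}, gives
\[
S\le\lambda-r\kappa-2aC+\frac{a^2C}{a_0}
=(\lambda-r\kappa-a_0C)+\frac C{a_0}(a_0-a)^2=-\eta+bv^2 .
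\]
The last step uses \eqref{a0C} and $v=m(a_0-a)$.

We turn to the chain of inequalities. By \eqref{id2} and \eqref{a0C}, the second inequality in \eqref{cross} says that $\eta\le\kappa$. Since $r\kappa\le\lambda$, \eqref{a0C} gives $\eta\le b\kappa^2$. By \eqref{id3} and the second inequality in \eqref{ifr},
\[
\eta m-C=(\kappa-1)-(\lambda-r)m=(n-1)\left[1-(1+m)\E e^{-U}\right]\ge0,
\]
and so $b\le\eta/\kappa$.

Combining these bounds, $S\le(\eta/\kappa)(v^2-\kappa)\le\max\{0,v^2-\kappa\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{regularity}]
The function $M$ increases in $n$ and decreases in $\lambda$, while $J$ decreases in $n$ and is nondecreasing in $\lambda$. This gives the monotonicity of $F$. Since $H(s)\ge\bar G(\infty)s$, we have $J=\infty$ when $n=\lambda\bar G(\infty)$. By Fatou's lemma, $F$ tends to zero at such points, so $F$ is continuous.

In the stable region, let $\psi(s)=\lambda H(s)-ns$, and let $\mu$ be the mean of the density $e^\psi/J$. This density is log-concave because $H$ is concave. By \eqref{ifr}, $\mu\le J$ and $m\le M$. Also
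\[
\delta J\le\int_0^\infty(n-\lambda\bar G(s))e^{\psi(s)}\,ds=1 .
\]
Therefore
\[
\frac{\partial F}{\partial n}=\frac{MJ(m+\mu)}{(M+J)^2}\le\frac1{r+1/J}\le\frac1{r+\delta}=\frac1\kappa\le1 .
\]
If $\delta>0$, then $1-F=r/(r+1/J)\le r/\kappa=\alpha$, and $r/\kappa\le\lambda/\kappa^2\le\lambda/\delta^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{gradient}]
By Lemma \ref{regularity}, $F_i$ is nondecreasing and $1$-Lipschitz in $n$, and $0\le\dot F_i\le1$. At every $n>1$, its left derivative is $\dot F_i$ and its lower right derivative is at least $\dot F_i$. This includes the stability boundary, where $\dot F_i=0$.

The function $\log P$ is finite and concave near $x$, so $P$ has one-sided partial derivatives there. By dominated convergence, the left partial derivative equals the expectation in \eqref{grad}. By Fatou's lemma, the right partial derivative is at least this large. Concavity of $\log P$ gives the reverse inequality, so the two agree. Finally, a concave function is differentiable at any interior point of its domain at which all partial derivatives exist.
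\end{proof}

\end{document}
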